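# A short proof of the complexity classification of association rule induction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Angiulli, Ianni and Palopoli determined the complexity of deciding whether a database admits a non-trivial categorical or quantitative association rule of at least a given size and quality. The problem is NP-complete for support, $\theta$-gain ($0<\theta<1$) and $h$-laplace ($h\ge2$), with or without null values. For confidence it is NP-complete with nulls and in P without them. We give a short, self-contained proof of this classification. One table, with a row for each node of a graph and a column for each edge, proves six of the seven hardness results at once. The seventh follows by adding one row per column. The polynomial case follows from a dichotomy: either a rule of the largest possible size has confidence 1, or there are few enough rules to try them all.

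## 1 Introduction

An association rule [1] says that the records of a database which meet certain conditions tend to meet others too. The conditions may concern categories or numerical ranges [9], as in

$$(\mathit{nights}\in[5,10])\wedge(\mathit{room}\neq\mathit{single})\Rightarrow(\mathit{breakfast}=\mathit{yes}).$$

The quality of a rule is measured by an *index*, such as support, confidence, gain or laplace [3]. The basic decision problem asks whether some sufficiently long, non-trivial rule reaches a prescribed value of the index.

Several versions of this problem are known to be hard. For support on boolean data, see Zaki and Ogihara [11], Kwon [8] and Gunopulos et al. [5]. That case follows directly from the NP-completeness of the balanced biclique problem, which Johnson [6] derives from CLIQUE. Wijsen and Meersman [10] treat quantitative rules with simultaneous thresholds on support and confidence. Bessiere, Belaid and Lazaar [4] treat confident boolean rules with a prescribed item in the head.

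The main result of Angiulli, Ianni and Palopoli [2, Theorems 3.1–3.6] settles all four indices, with and without null values: *the problem is in P for confidence on databases without nulls, and NP-complete in the other seven cases* (for gain, when $\theta<1$). We know of no other proof of the whole classification. Their hardness proofs use three reductions from CLIQUE, all with nodes as attributes, together with four counting facts. Two of the reductions need an auxiliary attribute and duplicated tuples, and the one for confidence splits into cases according to where that attribute occurs.

In this paper we take the *edges* as attributes and the *nodes* as tuples. This removes the auxiliary steps, for three reasons.

- Each column is constant except in two rows. A condition that selects the exceptional value has at most two supporting tuples, so one argument covers databases with and without nulls.
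- In a clique on at least three nodes, the endpoints of any edge are covered by the other edges. The rule describing the clique therefore has no exceptions, and gain and laplace need no construction of their own.
- Adding a row with a single null for each column leaves all columns playing the same role. Confidence then needs no distinguished head attribute and no case analysis.

For the polynomial case, we replace the normal form lemma of [2] by asking whether the database contains every combination of its values.

Several ingredients come from earlier work. The node–edge non-incidence table and the count of $\binom q2$ edges are standard [6, 2]. For boolean support, the two orientations of a table are known to be interchangeable [2, Proposition 6.1], so we claim nothing new in that case. Rows with a single null, and a confidence threshold of the form $r/(r+1)$, appear in [2, Theorem 3.4]. The shape of the rule in our Theorem 3.2 appears in [2, Lemma 3.1]. Our contributions are the observation that the edge orientation handles all the hard cases together, and the dichotomy for the polynomial case. The only result we use without proof is the NP-completeness of CLIQUE [7].

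Section 2 gives the definitions, Section 3 proves the classification, and Section 4 summarizes it.

## 2 Preliminaries

We work in the model of [2].

**Definition 2.1** An *attribute* is *categorical*, with an unordered domain, or *numeric*, with a domain of integers or rationals. Every domain also contains the *null* value $\epsilon$. An attribute with only one non-null value in its domain is *boolean*. A *database* $T$ on a set $I$ of attributes is a finite nonempty multiset of tuples over $I$. It is *with nulls* if $\epsilon$ occurs in it, and *without nulls* otherwise. We write $t[A]$ for the value of tuple $t$ on attribute $A$, and $\mathbf{dom}(A,T)$ for the set of non-null values that $A$ takes in $T$.

**Definition 2.2** An *atom* on $A$ has the form $A=u$ or $A\ne u$ if $A$ is categorical, and $A\in[l,u]$ or $A\notin[l,u]$ if $A$ is numeric. The constants are non-null. For numeric $A$, the expressions $A=u$ and $A\neq u$ refer to the interval $[u,u]$. Atoms have their usual meaning on non-null values, and every atom rejects $\epsilon$.

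**Definition 2.3** An *association rule* $R$ is an expression $B\Rightarrow H$, where the *body* $B$ and the *head* $H$ are nonempty conjunctions of atoms and no attribute occurs twice in $R$. Its *size* $|R|$ is its number of atoms. The rule is *non-trivial* on $T$ if each of its atoms is violated by some tuple of $T$.

**Definition 2.4** A tuple of $T$ that satisfies $B$ is an *example* of $B\Rightarrow H$ if it satisfies $H$, and an *exception* otherwise. The *indices* of a rule with $a$ examples and $x$ exceptions are

$$
sup=\frac{a}{|T|},\qquad cnf=\frac{a}{a+x},\qquad gain_\theta=\frac{(1-\theta)a-\theta x}{|T|},\qquad laplace_h=\frac{a+1}{a+x+h}.
$$

Here $\theta$ is a rational with $0<\theta<1$, and $h\ge2$ is an integer. The confidence is taken to be 0 when $a=x=0$.

**Definition 2.5** Let $\rho$ be an index, let $k$ be an integer with $1\le k\le|I|$, and let $s$ be a rational with $0<s\le1$. The problem $\langle I,T,\rho,k,s\rangle$ asks whether there is a *solution*, that is, a non-trivial rule of size at least $k$ whose index $\rho$ on $T$ is at least $s$.

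**Remark.** The definition of gain in [2] also admits $\theta=1$. For that value no rule has positive gain, and the answer is always NO. The hardness statements of [2] must therefore be read with $\theta<1$.

## 3 General complexity results

We first dispose of membership in NP. An interval that meets $\mathbf{dom}(A,T)$ can be shrunk, without effect on $T$, until both its ends lie in $\mathbf{dom}(A,T)$. All constants and intervals that miss $\mathbf{dom}(A,T)$ behave alike. So every rule can be written with the values of $T$ and at most one further constant per attribute. Such a rule is a certificate of polynomial length, and it is checked by scanning $T$. Hence all the problems below are in NP.

For hardness we use CLIQUE: given a simple graph $G=(V,E)$ and an integer $q$, does $G$ have $q$ pairwise adjacent nodes?

**Theorem 3.1** *Let $\rho$ be $sup$, $gain_\theta$ with $0<\theta<1$, or $laplace_h$ with $h\ge2$. Then $\langle I,T,\rho,k,s\rangle$ is NP-complete, both on databases without nulls and on databases with nulls.*

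**Proof.** Given an instance $(G,q)$ of CLIQUE, put

$$k=\binom q2,\qquad r=|V|-q.$$

We may assume $q\ge3$ and $|E|\ge k$, since other instances are easy to decide. After adding three isolated nodes, we may also assume $r\ge3$.

Let $b=0$ for the problem without nulls, and $b=\epsilon$ for the problem with nulls. Take $I=E$, and let $T$ have one tuple $t_v$ for each node $v$, where

$$
t_v[e]=\begin{cases}b&\text{if $v$ is an endpoint of $e$,}\\ 1&\text{otherwise.}\end{cases}
$$

Write $f(a,x)$ for the formula defining $\rho$ in Definition 2.4. In each of the three cases, $f(a,x)\le f(a,0)$ and $f(a,0)$ is strictly increasing in $a$. Set $s=f(r,0)$, which lies in $(0,1]$. This instance is computable in polynomial time. We show that $G$ has a $q$-clique if and only if the instance has a solution.

($\Rightarrow$) Let $Q$ be a $q$-clique. Form a rule $R_Q$ from the $k$ atoms $e=1$, where $e$ ranges over the edges within $Q$, by putting any one of them in the head and the others in the body. Each atom is violated at the endpoints of its edge, so $R_Q$ is non-trivial. If $v\notin Q$, then $t_v$ is an example. If $v\in Q$, then $v$ lies on at least two edges within $Q$, so $t_v$ violates the body. Thus $R_Q$ has $r$ examples and no exceptions, and its index is $s$.

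($\Leftarrow$) Let $R$ be a solution, with $a$ examples and $x$ exceptions. From $f(a,0)\ge f(a,x)\ge f(r,0)$ we get $a\ge r\ge3$. Consider an atom of $R$, on an edge $e$. Only two tuples have the value $b$ on $e$, so the atom accepts 1. By non-triviality it rejects $b$, and so neither endpoint of $e$ gives an example.

Thus $R$ mentions at least $\binom q2$ edges, whose endpoints all lie among $|V|-a\le q$ nodes. These nodes must form a $q$-clique. $\square$

We now turn to confidence. Without nulls, a single missing combination of values already yields a rule with no exceptions.

**Theorem 3.2** *On databases without nulls, $\langle I,T,cnf,k,s\rangle$ is in P.*

**Proof.** A solution is non-trivial and has an example, so each of its atoms accepts some value of its column and rejects another. We may therefore delete all constant columns, keeping duplicate tuples. If fewer than $\max(k,2)$ columns remain, the answer is NO. Otherwise, for the remaining attributes, let

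$$d_A=|\mathbf{dom}(A,T)|\ge2,\qquad D=\prod_{A\in I}\mathbf{dom}(A,T).$$

By comparing the number of distinct tuples of $T$ with $\prod_A d_A$, we determine which of two cases holds.

(*Some point of $D$ is missing from $T$.*) Move from a tuple of $T$ to the missing point, one coordinate at a time. Some step leads from a tuple $t\in T$ to a point $t'\in D$ that is not in $T$. Let $A$ be the attribute changed in that step, and consider the rule

$$\bigwedge_{J\in I-\{A\}}(J=t[J])\ \Rightarrow\ (A\ne t'[A]).$$

It has size $|I|\ge k$. It is non-trivial, because no column is constant and $t'[A]\in\mathbf{dom}(A,T)$. The tuple $t$ is an example, whereas an exception would have to equal $t'$. So the confidence is 1, and the answer is YES.

(*Every point of $D$ occurs in $T$.*) Then $\prod_A d_A\le|T|$. An atom of a solution separates two values of its column, so its constant or interval meets $\mathbf{dom}(A,T)$. After shrinking intervals, there are at most $2d_A^2$ such atoms on $A$. A rule omits $A$, or places one of these atoms in the body or in the head, which makes at most $1+4d_A^2\le d_A^5$ choices. There are thus at most $|T|^5$ candidate rules, and we test them all. $\square$

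With nulls, one tuple per attribute is enough to force exceptions. High confidence then requires many examples, and we are back in the situation of Theorem 3.1.

**Theorem 3.3** *On databases with nulls, $\langle I,T,cnf,k,s\rangle$ is NP-complete.*

**Proof.** Take $I$, $T$, $k$ and $r$ from the proof of Theorem 3.1, with $b=\epsilon$. For each edge $e$, add a tuple $t_e$ that is null on $e$ and 1 elsewhere (see Figure 1). Put

$$p=r+|E|-k,\qquad s=\frac{p}{p+1}.$$

Again we show that $G$ has a $q$-clique if and only if there is a solution.

($\Rightarrow$) Let $Q$ be a $q$-clique. Among the node tuples, $R_Q$ has $r$ examples and no exceptions. Among the edge tuples, it has one example for each of the $|E|-k$ edges it does not mention, and a single exception, given by the edge in its head. Its confidence is therefore $s$.

($\Leftarrow$) Let $R$ be a solution, with $a$ examples and $x$ exceptions. Since $a>0$, every atom of $R$ accepts 1, the only non-null value in $T$. For any edge $e$ in the head, $t_e$ is then an exception. Hence $x\ge1$ and

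$$\frac a{a+1}\ge\frac a{a+x}\ge\frac p{p+1},$$

so $a\ge p$. At most $|E|-k$ edge tuples are examples, so at least $r$ node tuples are. An endpoint of an edge mentioned in $R$ does not give an example, because its tuple is null on that edge. So at least $\binom q2$ edges have all their endpoints among at most $|V|-r=q$ nodes, and these nodes form a $q$-clique. $\square$

| | $e_{12}$ | $e_{13}$ | $e_{23}$ | $e_{34}$ | $e_{56}$ | role |
|---|---|---|---|---|---|---|
| $t_{v_1}$ | $\epsilon$ | $\epsilon$ | 1 | 1 | 1 | |
| $t_{v_2}$ | $\epsilon$ | 1 | $\epsilon$ | 1 | 1 | |
| $t_{v_3}$ | 1 | $\epsilon$ | $\epsilon$ | $\epsilon$ | 1 | |
| $t_{v_4}$ | 1 | 1 | 1 | $\epsilon$ | 1 | example |
| $t_{v_5}$ | 1 | 1 | 1 | 1 | $\epsilon$ | example |
| $t_{v_6}$ | 1 | 1 | 1 | 1 | $\epsilon$ | example |
| $t_{e_{12}}$ | $\epsilon$ | 1 | 1 | 1 | 1 | |
| $t_{e_{13}}$ | 1 | $\epsilon$ | 1 | 1 | 1 | |
| $t_{e_{23}}$ | 1 | 1 | $\epsilon$ | 1 | 1 | exception |
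| $t_{e_{34}}$ | 1 | 1 | 1 | $\epsilon$ | 1 | example |
| $t_{e_{56}}$ | 1 | 1 | 1 | 1 | $\epsilon$ | example |

Figure 1: The construction for $q=3$ and a graph with six nodes and five edges $e_{ij}=\{v_i,v_j\}$. The roles refer to the rule $(e_{12}=1)\wedge(e_{13}=1)\Rightarrow(e_{23}=1)$. Theorem 3.1 uses the first six rows, with 0 in place of $\epsilon$ when nulls are excluded. Theorem 3.3 uses all the rows.

## 4 Conclusions

Theorems 3.1–3.3 give the whole general classification of [2], as Figure 2 shows. The reductions never use the type of an attribute. Hardness therefore holds for purely categorical and for purely numeric databases with two values per column and, in the cases with nulls, for boolean databases.

Our proof of Theorem 3.2 aims only at membership in P, and the sorting algorithm of [2] has a better running time bound. The further results of [2] on sparse databases, fixed schemas and fixed parameters are separate from this classification and are not treated here.

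| Index | Database | Complexity | Here | In [2] |
|---|---|---|---|---|
| $sup$ | with or without nulls | NP-complete | Th. 3.1 | Th. 3.1, 3.2 |
| $gain_\theta$ ($0<\theta<1$), $laplace_h$ ($h\ge2$) | with or without nulls | NP-complete | Th. 3.1 | Th. 3.5, 3.6 |
| $cnf$ | without nulls | P | Th. 3.2 | Th. 3.3 |
| $cnf$ | with nulls | NP-complete | Th. 3.3 | Th. 3.4 |

Figure 2: The complexity of $\langle I,T,\rho,k,s\rangle$.
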